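# All Principal Projections at Once

Claude

*Autonomous unpublished manuscript*

**Abstract**

The first $k$ axes of a functional Principal Component Analysis (PCA) generate $2^k$ eigenprojectors, and the one that is used is often chosen after seeing the data. We study the largest of their $2^k$ errors in operator norm. For independent sub-Gaussian scores we bound its mean square by an explicit function of the eigenvalues, for every spectrum and every $k$ up to a fixed fraction of the sample size $n$. No relative rank condition is needed. For Gaussian data the bound is of the exact order, apart from an exponentially small term, and no estimator does better. The worst projector is then about as accurate as the worst single axis. For polynomial spectra we find the exact limit, which is discontinuous. For Brownian motion and $k\sim x\sqrt{n/\log n}$, the largest angle tends to $\frac12\arcsin x$ if $x<1$ and to $\pi/2$ if $x>1$.

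**Index Terms** — Functional principal component analysis, Eigenprojectors, Selection of components, Minimax risk, Phase transition.

**AMS Classification:** primary 62H25; secondary 47A55, 60B20.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent copies of a centered, square integrable random element $X$ of a real separable Hilbert space of dimension at least two. The covariance operator and its empirical version are
$$\Sigma=\mathbb E(X\otimes X),\qquad \Sigma_n=\frac1n\sum_{a=1}^nX_a\otimes X_a .$$
Their eigenelements, in decreasing order, are $(\lambda_j,\varphi_j)$ and $(\hat\lambda_j,\hat\varphi_j)$. We write $\pi_j=\varphi_j\otimes\varphi_j$ and $\mathbf P_J=\sum_{j\in J}\pi_j$, and define $\hat\pi_j$ and $\hat{\mathbf P}_J$ likewise.

Mas and Ruymgaart (2015) obtain the rate $k^2/n$, up to logarithms, for $\hat\pi_k$ and $\hat{\mathbf P}_{\{1,\dots,k\}}$. In their Remark 9 they point out that other subsets of the first $k$ axes can be treated too, and they propose to use such projectors as filters. A filter, however, is seldom fixed beforehand. Components are kept because they correlate with a response or separate two groups. The relevant error is then
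$$\Delta_F=\max_{J\subset F}\big\|\hat{\mathbf P}_J-\mathbf P_J\big\|_\infty ,\qquad F=\{k_0,\dots,k\}.$$
How large is $\Delta_F$, and up to which $k$ can all these projectors be trusted together?

The accuracy of each axis does not settle the matter. A rotation may move each of $k$ axes by $O(k^{-1/2})$ and yet turn the span of half of them by $\pi/4$. A union bound over $J$, or a passage through the Hilbert–Schmidt norm, costs a factor of order $k$ in the squared error. We show that sampling errors do not accumulate in this way. The risk of the whole family is of order $k^2\log k/n$ for polynomially decaying eigenvalues and $\log k/n$ for exponentially decaying ones. Both rates come from one formula, valid for every spectrum.

As far as we know, earlier sharp results concern one prescribed projector. The asymptotic theory goes back to Dauxois, Pousse and Romain (1982). Non asymptotic bounds, mostly in Hilbert–Schmidt norm, are due to Koltchinskii and Lounici (2017b), Reiß and Wahl (2020) and Jirak and Wahl (2020, 2023). Minimax lower bounds are due to Wahl (2022). For decaying spectra the upper bounds involve the relative rank
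$$\mathbf a_k=\sum_{i\ne k}\frac{\lambda_i}{|\lambda_i-\lambda_k|}+\frac{\lambda_k}{\delta_k},$$
where $\delta_k$ is the spectral gap at $\lambda_k$. They typically require $\mathbf a_k^2\lesssim n$, which Wahl (2019) weakens to $\mathbf a_k\lambda_k/\delta_k\lesssim n$. The recent preprint [18] dispenses with a condition of this type for the leading eigenvector. Such conditions keep each empirical eigenvalue inside a contour drawn around its target. When they fail, the eigenvalues may drift across many gaps while the eigenvectors remain accurate. We therefore let the contour follow the drift.

Several ideas are borrowed. Our rate has the form found by Latała, van Handel and Youssef (2018) for the norm of a Gaussian matrix with independent entries. Their theorem predicts the size of the linear term of the perturbation series; here the full nonlinear error has to be controlled. The reduction by Schur complements is standard for spiked matrices (Benaych-Georges and Nadakuditi (2011)), and its iteration over scales recalls Bach, Fröhlich and Sigal (1998). The exact limit rests on the $\sin2\theta$ argument of Davis and Kahan (1970).

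Section 2 collects the algebra we need. The results are stated in Section 3 and proved in Section 4.

## 2 Notations and elements of matrix analysis

The operator and Hilbert–Schmidt norms are $\|\cdot\|_\infty$ and $\|\cdot\|_2$. The sub-Gaussian norm of a random variable is $\|\cdot\|_{\psi_2}$.

Put $U_{ij}=\langle\varphi_i,\hat\varphi_j\rangle$. The block with rows $T$ and columns $Q$ is $U_{T,Q}$, and $U^\circ=(U_{ij}1_{i\ne j})_{i\ge1,\,j\in F}$. Since $\hat{\mathbf P}_J$ and $\mathbf P_J$ have the same finite rank,
$$\|\hat{\mathbf P}_J-\mathbf P_J\|_\infty=\|U_{J^c,J}\|_\infty ,\qquad\text{hence}\qquad \Delta_F\le\|U^\circ\|_\infty\le2 .\tag{1}$$
The left-hand norm is the sine of the largest principal angle between the two ranges.

Let $h_i=(n\lambda_i)^{-1/2}(\langle X_a,\varphi_i\rangle)_{a\le n}\in\mathbb R^n$. For a finite index set $S$, the matrix $H_S$ has columns $(h_i)_{i\in S}$, and $\Lambda_S=\operatorname{diag}(\lambda_i)_{i\in S}$. We remove $S$ from the Gram matrix and set
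$$K_S=\sum_{i\notin S}\lambda_ih_ih_i^\top,\qquad R_S(z)=(z-K_S)^{-1},\qquad g_S(z)=\tfrac1n\operatorname{tr}R_S(z),$$
$$E_S(z)=H_S^\top R_S(z)H_S-g_S(z)I,\qquad M_S(z)=\Lambda_S^{-1}-g_S(z)I-E_S(z).$$
The nonzero eigenvalues of $K_\emptyset$ are those of $\Sigma_n$. For $T\subset S$, the principal submatrix of $M_S$ indexed by $T$ is $M_{S,T}$.

**Lemma 1** *Let $z$ be real and outside the spectrum of $K_S$.*

*(i) The number of eigenvalues of $K_{S\setminus T}$ above $z$ is that of $K_S$, plus the number of negative eigenvalues of $M_{S,T}(z)$. The multiplicity of $z$ as an eigenvalue of $K_{S\setminus T}$ is $\dim\ker M_{S,T}(z)$.*

*(ii) If $M_{S,T}(z)$ is invertible, then $R_{S\setminus T}=R_S+R_SH_TM_{S,T}^{-1}H_T^\top R_S$ at $z$.*

*(iii) If $z=\hat\lambda_i>0$, then $M_S(z)\Lambda_S^{1/2}U_{S,\{i\}}=0$.*

For (i), compute the inertia of $\begin{pmatrix}z-K_S&H_T\\H_T^\top&\Lambda_T^{-1}\end{pmatrix}$ from each of its two Schur complements. Part (ii) is Woodbury's formula. For (iii), let $w_i$ be the unit eigenvector of $K_\emptyset$ paired with $\hat\varphi_i$, so that
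$$U_{S,\{i\}}=\hat\lambda_i^{-1/2}\Lambda_S^{1/2}H_S^\top w_i .\tag{2}$$
Then multiply $w_i=R_S(\hat\lambda_i)H_S\Lambda_SH_S^\top w_i$ by $H_S^\top$.

We also use the Davis–Kahan inequality in the form of Yu, Wang and Samworth (2015). If $A$ and $E$ are symmetric and the $q$-th eigenvalue of $A$ is at distance $\delta$ from the others, the sine of the angle between the $q$-th eigenvectors of $A$ and $A+E$ is at most $2\|E\|_\infty/\delta$.

## 3 Main results

**Assumptions on $X$.** We keep the model of Mas and Ruymgaart (2015). In the expansion $X=\sum_j\sqrt{\lambda_j}\,\eta_j\varphi_j$ the standardized scores $\eta_j$ are independent, and for some $b$
$$\sup_j\mathbb E|\eta_j|^{2\ell}\le\ell!\,b^{\ell-1}\qquad(\ell\ge1).\tag{3}$$
Unless stated otherwise, the positive constants $c,C,c_0,c_1$ depend only on $b$.

**Assumptions on the spectrum.** The $\varphi_j$ form a basis and $\lambda_1>\lambda_2>\dots>0$. Nothing else is needed in Section 3.1.

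### 3.1 Eigenprojectors

Define
$$\omega_{ij}=\frac{\sqrt{\lambda_i\lambda_j}}{|\lambda_i-\lambda_j|},\qquad v_j=\sum_{i\ne j}\omega_{ij}^2,\qquad \gamma_j=\max_{i\ne j}\omega_{ij}^2 .$$
Let $\gamma_{(1)}\ge\gamma_{(2)}\ge\dots$ be the decreasing rearrangement of $(\gamma_j)_{j\in F}$. The risk is governed by
$$\mathbf V_F=\max_{j\in F}v_j+\max_{1\le r\le|F|}\gamma_{(r)}\log(1+r).$$
The lower bound comes first. It involves single axes only.

**Proposition 2** *Let $X$ be Gaussian with given eigenvalues. For all estimators $\tilde\pi_j$ with values in the rank one projectors,*
$$\sup_{(\varphi_i)}\ \mathbb E\max_{j\in F}\|\tilde\pi_j-\pi_j\|_\infty^2\ \ge\ c\min\Big(1,\frac{\mathbf V_F}n\Big),$$
*where the supremum is over orthonormal bases and $c$ is numerical.*

The same quantity bounds the error of all the projectors together.

**Theorem 3** *Let (3) hold. For every spectrum and every $F=\{k_0,\dots,k\}$ with $k\le c_0n$,*
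$$\mathbb E\Delta_F^2\le\mathbb E\|U^\circ\|_\infty^2\le C\min\Big(1,\frac{\mathbf V_F}n\Big)+Ce^{-cn}.$$

The risk of PCA does not depend on the basis. Hence, for Gaussian data with $k\le c_0n$ and $\mathbf V_F\ge ne^{-cn}$,
$$\mathbb E\max_{J\subset F}\|\hat{\mathbf P}_J-\mathbf P_J\|_\infty^2\ \asymp\ \mathbb E\max_{j\in F}\|\hat\pi_j-\pi_j\|_\infty^2\ \asymp\ \min\Big(1,\frac{\mathbf V_F}n\Big)$$
with numerical constants, and PCA attains the minimax rate.

**Remark 4** The term $e^{-cn}$ cannot be dropped under (3), because $\eta_1$ may vanish on the whole sample. For $F=\{k\}$ the rate is $\min(1,v_k/n)$. Thus the leading term of the lower bound of Mas and Ruymgaart is also an upper bound, without the conditions on $\mathbf a_k$ recalled above.

**Corollary 5** *Let $X$ be Gaussian, $F=\{1,\dots,k\}$, $2\le k\le c_0n$, $\alpha>0$ and $0<\beta\le1$. With constants depending on $\alpha$ and $\beta$,*
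$$\mathbb E\Delta_F^2\asymp\begin{cases}\min(1,\ k^2\log k/n)&\text{if }\lambda_j=cj^{-1-\alpha},\\[2pt] \min(1,\ k^{2-2\beta}\log k/n)&\text{if }\lambda_j=c\exp(-\alpha j^\beta).\end{cases}$$
*The upper bounds hold under (3).*

For $\lambda_j=e^{-\sqrt j}$, all $2^k$ projectors are therefore consistent together whenever $k=o(n/\log n)$. The two conditions recalled in the Introduction stop at $k\asymp n^{1/2}$ and $k\asymp n^{2/3}$, even for one projector.

**Corollary 6** *Choose the signs so that $\langle\hat\varphi_j,\varphi_j\rangle\ge0$. The bound of Theorem 3 also holds for*
$$\mathbb E\sup_{a\in[0,1]^F}\Big\|\sum_{j\in F}a_j(\hat\pi_j-\pi_j)\Big\|_\infty^2\qquad\text{and}\qquad\mathbb E\sup_{\sum a_j^2\le1}\Big\|\sum_{j\in F}a_j(\hat\varphi_j-\varphi_j)\Big\|^2 .$$

This covers every filter with weights in $[0,1]$, however they depend on the data.

### 3.2 Application to polynomial spectra: the breakdown point

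We now assume that the scores are also identically distributed, and that
$$\kappa:=\mathbb E\eta_1^4-3\ge0,\qquad j\Big(\frac{\lambda_j}{\lambda_{j+1}}-1\Big)\longrightarrow p>1 .\tag{4}$$
This includes $\lambda_j=cj^{-1-\alpha}$, with $p=1+\alpha$, and Brownian motion, with $p=2$ and $\kappa=0$. Put
$$\tau_n=\frac{8k^2\log k}{p^2n},\qquad\tau_*=\frac2{2+\kappa},\qquad f_\kappa(t)=\sin\Big(\frac12\arcsin\sqrt{\frac{2t}{2-\kappa t}}\Big)\quad(0\le t\le\tau_*).$$

**Theorem 7** *Let (3) and (4) hold. Suppose that $k=k_n\to\infty$ and $\tau_n\to\tau\in[0,\infty)$. Then, in probability,*
$$\frac{\Delta_{\{1,\dots,k\}}}{f_\kappa(\tau_n)}\to1\quad\text{if }\tau<\tau_*,\qquad\qquad\Delta_{\{1,\dots,k\}}\to1\quad\text{if }\tau>\tau_* .$$
*The same limits hold for $\max_{j\le k}\|\hat\pi_j-\pi_j\|_\infty$.*

For $\tau=0$ this reads $\Delta_{\{1,\dots,k\}}\sim(k/p)\sqrt{2\log k/n}$. Since $f_\kappa(\tau_*)=1/\sqrt2$, the largest angle grows continuously to $\pi/4$ and then jumps to $\pi/2$. The jump occurs at
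$$k\sim p\sqrt{\frac{n}{2(2+\kappa)\log n}} .$$

**Remark 8** Past the jump, two neighboring axes are exchanged somewhere. Any axis named in advance is still consistent as long as $k=o(\sqrt n)$, by Remark 4. We make no claim for $\tau=\tau_*$ or for $\kappa<0$.

## 4 Mathematical derivations

The following estimate will be used at every scale.

**Lemma 9** *Let $B(z)$ be a deterministic complex symmetric $n\times n$ matrix, analytic on a closed disc of radius $2r$ on which $\|B\|_2\le s\sqrt n$ and $\|B\|_\infty\le s'$. There is $\xi\ge0$ with $\|\xi\|_{\psi_2}\le C$ such that, on the concentric disc of radius $r$,*
$$\big\|H_S^\top B(z)H_S-\tfrac1n\operatorname{tr}B(z)\,I\big\|_\infty\le C(s\rho+s'\rho^2),\qquad\rho=\frac{\sqrt{|S|}+\xi}{\sqrt n}.$$

**Proof:** For a real unit vector $u$, the coordinates of $\sqrt nH_Su$ are independent, standardized and sub-Gaussian. The Hanson–Wright inequality (Rudelson and Vershynin (2013)) gives
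$$|u^\top H_S^\top BH_Su-\tfrac1n\operatorname{tr}B|\le C\big(s\sqrt{x/n}+s'x/n\big)$$
with probability at least $1-4e^{-x}$, treating real and imaginary parts separately. A $1/4$-net of size $9^{|S|}$ yields the claim at each fixed $z$, with a variable $\xi(z)$. Let $\xi^2$ be the average of $\xi(z)^2$ over the circle of radius $2r$. Jensen's inequality bounds $\|\xi\|_{\psi_2}$, and Cauchy's formula gives the estimate on the smaller disc. ∎

We also record that, for arbitrary random variables $\Xi_j$,
$$\|\Xi_j\|_{\psi_2}^2\le C\gamma_j\ \ (j\in F)\quad\Longrightarrow\quad\mathbb E\max_{j\in F}\Xi_j^2\le C\mathbf V_F .\tag{5}$$
Indeed $\mathbb P(\max_j\Xi_j^2>t\mathbf V_F)\le2\sum_{r\ge1}(1+r)^{-ct}$.

### 4.1 Proof of Theorem 3

The proof has three parts. Around each eigenvalue we build a sequence of shrinking random contours. These bound the blocks of $U$. We then add up the blocks.

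By (1) we may assume $\mathbf V_F\le c_0n$. Lemmas 10 to 12 use only the weaker condition $k+\max_{j\in F}v_j\le2c_0n$.

Let $\epsilon_0=10^{-4}$. Let $\mathcal G$ be the event that, for all $j\in F$,
$$-\epsilon_0(\Sigma+\lambda_jI)\le\Sigma_n-\Sigma\le\epsilon_0(\Sigma+\lambda_jI),\qquad\sum_{i>j}\lambda_i\|h_i\|^2\le2\sum_{i>j}\lambda_i .\tag{6}$$
Note that $\sum_{i>j}\lambda_i\le\lambda_jv_j$. So the covariance of $(\Sigma+\lambda_jI)^{-1/2}X$ has norm at most $1$ and trace at most $j+v_j$. By Theorem 9 of Koltchinskii and Lounici (2017a), for $1\le t\le n$ its empirical version deviates by at most $C\sqrt{(j+v_j+t)/n}$, with probability at least $1-e^{-t}$. Bernstein's inequality handles the second condition. A union bound gives $\mathbb P(\mathcal G^c)\le Ce^{-cn}$ when $c_0$ is small.

**Windows.** Fix a *center* $j\in F$ and rescale the data so that $\lambda_j=1$. For $l\ge0$ put $d_l=8^{-l}/2$, $r_l=d_l/80$ and
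$$S_l=\{i:|\lambda_i^{-1}-1|\le d_l\},\qquad I_l=\{i:|\lambda_i^{-1}-1|\le r_l/4\}.$$
Level $l$ is *active* if $S_l\ne\{j\}$. Every $i\in S_l\setminus\{j\}$ has $\omega_{ij}\ge1/(2d_l)$. Summing geometric series,
$$\sum_{l\text{ active}}\frac{|S_l|}{d_l^2}\le Cv_j,\qquad\sum_{l\text{ active}}\frac1{d_l}\le C\sqrt{\gamma_j}.\tag{7}$$

For $l\ge1$, the *window* of level $l$ is $S_l$. A window of level $0$ is any finite interval of indices containing $S_0$. Given a window $S$, let $\nu=\min S-1$. Consider the gap between the $\nu$-th and $(\nu+1)$-th largest eigenvalues of $K_S$, the $0$-th being $+\infty$. If this gap is not empty, $g_S$ decreases on it and equals $1$ at exactly one point $z_S$. We call $S$ *clear* if $z_S$ exists and
$$\operatorname{dist}(z_S,\operatorname{spec}K_S)\ge4r_l,\qquad\sigma_S:=\tfrac1n\|R_S(z_S)\|_2^2\le2 .$$
By the Cauchy–Schwarz inequality, $\sigma_S\ge1$.

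Let $S$ be clear and $|z-z_S|\le2r_l$. Every eigenvalue $\mu$ of $K_S$ satisfies $\frac12\le|z-\mu|/|z_S-\mu|\le\frac32$. With the resolvent identity this gives
$$\|R_S(z)\|_\infty\le\frac1{2r_l},\qquad\|R_S(z)\|_2^2\le8n,\qquad\tfrac23|z-z_S|\le|g_S(z)-1|\le4|z-z_S|,\tag{8}$$
the lower bound being for real $z$.

Clearness, $z_S$ and $R_S$ are independent of $H_S$. For a clear window we apply Lemma 9, conditionally on $K_S$, to $R_S$, to $I$ and to $R_S-I$. Let $\xi_S$ be the largest of the three resulting variables, and put $\xi_S=0$ if $S$ is not clear. Then $\|\xi_S\|_{\psi_2}\le C$. With $\rho_S=(\sqrt{|S|}+\xi_S)/\sqrt n$, a clear window satisfies
$$e_S:=\sup_{|z-z_S|\le r_l}\|E_S(z)\|_\infty\le C\Big(\rho_S+\frac{\rho_S^2}{d_l}\Big),\qquad\|H_S\|_\infty\le C(1+\rho_S).\tag{9}$$

Level $l$ is *quiet* if $\xi_{S_l}\le c_1d_l\sqrt n$. Take $c_0$ and $c_1$ small. By (7) and (9), if level $l$ is active and quiet and $S_l$ is clear, then
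$$e_{S_l}\le C\rho_{S_l}\le r_l/100 .\tag{10}$$

**Lemma 10** *On $\mathcal G$ every window $S$ of level $0$ is clear, and $|z_S-1|+|\sigma_S-1|\le C(j+v_j)/n$.*

**Proof:** Write $K_S=K_++K_-$, where $K_+$ collects the $\nu$ indices preceding $S$ and $K_-$ those following it. These have $\lambda_i>2$ and $\lambda_i<2/3$ respectively. By (6), $K_+$ has rank $\nu$ and its nonzero eigenvalues are at least $1.9$. Also $\|K_-\|_\infty\le0.7$ and $\operatorname{tr}K_-\le2v_j$.

By Weyl's inequalities, $K_S$ has $\nu$ eigenvalues at least $1.9$. The others are at most $0.7$ and have sum at most $2v_j$. Hence, for $|z-1|\le1/5$ and $q=1,2$,
$$\big|\tfrac1n\operatorname{tr}R_S(z)^q-z^{-q}\big|\le C(j+v_j)/n .$$
The claims follow when $c_0$ is small. ∎

**Lemma 11** *On $\mathcal G$, if the levels $0,\dots,l-1$ are active and quiet, then $S_l$ is clear and $\sigma_{S_l}\le1+C(j+v_j)/n$.*

**Proof:** Lemma 10 starts the induction. Suppose that $S=S_l$ is clear and satisfies (10). Put $S'=S_{l+1}$, $T=S\setminus S'$ and $\epsilon_l'=|S|/(nd_l^2)$.

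On $T$ we have $|\lambda_i^{-1}-1|>d_l/8$. For real $z$ with $|z-z_S|\le r_l$, we have $|g_S(z)-1|+e_S\le5r_l=d_l/16$. So $M_{S,T}(z)$ has the inertia of $\Lambda_T^{-1}-I$, and its inverse has norm at most $16/d_l$. By Lemma 1(i), the interval $[z_S-r_l,z_S+r_l]$ lies in the gap of $K_{S'}$ used to define $z_{S'}$.

Now let $z$ be real with $|z-z_S|\le r_l/2$. We have $H_S^\top R_S^2H_S=-g_S'I-E_S'$, so (8) and Cauchy's estimate give $\|R_SH_S\|_\infty^2\le9$. By Lemma 1(ii), $R_{S'}-R_S$ has rank at most $|S|$ and norm at most $144/d_l$. Since $\|R_S\|_\infty\le C/d_l$, it follows that
$$|g_{S'}(z)-g_S(z)|\le144\,\epsilon_l'd_l,\qquad\tfrac1n\|R_{S'}(z)\|_2^2\le\tfrac1n\|R_S(z)\|_2^2+C\epsilon_l' .$$
The first inequality and (8) give $|z_{S'}-z_S|\le216\,\epsilon_l'd_l\le r_l/2$. Thus $z_{S'}$ is at distance at least $r_l/2=4r_{l+1}$ from the spectrum of $K_{S'}$.

Moving from $z_S$ to $z_{S'}$ multiplies $\|R_S\|_2^2$ by at most $1+C\epsilon_l'$. So $\sigma_{S'}\le\sigma_S+C\epsilon_l'$. By (7), the $\epsilon_l'$ add up to at most $Cv_j/n$. This gives the stated bound, which is below $2$ for small $c_0$. ∎

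**Lemma 12** *Assume that $\mathcal G$ holds and that $S$ is a clear window of level $l$. If $l\ge1$, assume also that $e_S\le r_l/100$. Then $|\hat\lambda_i-z_S|\le r_l/2$ for all $i\in I_l$. Moreover, for every $T\subset S$ on which $|\lambda_i^{-1}-1|\ge d_l/16$,*
$$\|U_{T,I_l}\|_\infty\le7e_S\max_{i\in T}\omega_{ij}.$$

**Proof:** By (6) and the min-max principle, $|\hat\lambda_i-\lambda_i|\le3\epsilon_0$ on $I_l$. For $l=0$ the first claim follows from this and Lemma 10.

For $l\ge1$, let $z_\pm=z_S\pm r_l/2$. By (8),
$$M_S(z_+)>\Lambda_S^{-1}-(1-r_l/4)I,\qquad M_S(z_-)<\Lambda_S^{-1}-(1+r_l/4)I .$$
By Lemma 1(i), fewer than $\min I_l$ empirical eigenvalues exceed $z_+$, and at least $\max I_l$ of them exceed $z_-$. This is the first claim.

Put $Y=\Lambda_S^{1/2}U_{S,I_l}$ and $\hat\Lambda=\operatorname{diag}(\hat\lambda_i)_{i\in I_l}$. From $(1-\epsilon_0)\Sigma\le\Sigma_n+\epsilon_0I$ we get $\|Y\|_\infty\le2$. Lemma 1(iii) and Cauchy's formula give, column by column,
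$$(\Lambda_S^{-1}-I)Y=Y\big(g_S(\hat\Lambda)-I\big)+\frac1{2\pi\iota}\oint_{|z-z_S|=r_l}E_S(z)\,Y\,(z-\hat\Lambda)^{-1}dz ,$$
where $\iota^2=-1$. The last term has norm at most $4e_S$, and $\|g_S(\hat\Lambda)-I\|_\infty\le d_l/40$.

Keep the rows in $T$ and let $Z=(\Lambda_T^{-1}-I)Y_T$. Then $\|Z\|_\infty\le\frac{16}{40}\|Z\|_\infty+4e_S$, so $\|Z\|_\infty\le7e_S$. Finally, row $i$ of $U_{T,I_l}$ is $\pm\omega_{ij}$ times row $i$ of $Z$. ∎

**Proof of Theorem 3:** Let $\mathcal A$ be the event that all active levels of all centers $j\in F$ are quiet. By (7) we may apply (5) to $\Xi_j=\sum_{l\text{ active}}\xi_{S_l}/d_l$. Markov's inequality then gives $\mathbb P(\mathcal A^c)\le C\mathbf V_F/n$. By (1) it suffices to work on $\mathcal G\cap\mathcal A$.

*Step 1: cutting $U^\circ$ into rectangles.* Put $x_i=\log\lambda_i$, so that $1/\omega_{ij}=2\sinh(|x_i-x_j|/2)$. A *cell* of level $l$ is a nonempty set of the form $\{j\in F:\ a\le8x_j/r_l<a+1\}$ with $a\in\mathbb Z$. Cells of successive levels are nested. Choose a center in each cell $Q$, and let $N(Q)$ be the set $S_l$ of this center. Then $Q\subset I_l$.

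If $Q'\subset Q$ is a cell of level $l+1$, its center lies in $I_l$. Hence, relative to the center of $Q$,
$$\{i:|\lambda_i^{-1}-1|<d_l/16\}\subset N(Q')\subset N(Q).$$
For large $l$, $N(Q)=Q$ is a singleton. So the pairs $(i,j)$ with $j\in F$ and $i\neq j$ are partitioned by the nonempty rectangles of the following two kinds. Each rectangle $\mathcal R$ carries a window $S$ and a weight $\beta$.

* *Near rectangles of level $l$.* These are $(N(Q)\setminus N(Q'))\times Q'$, with $Q'\subset Q$ as above. Here $S=N(Q)$ and $\beta=1/d_l$.
* *Far rectangles.* These are $T_u\times Q$, where $Q$ has level $0$, $u\in\mathbb Z$, and $T_u=\{i\notin N(Q):2^u\le\lambda_i^{-1}<2^{u+1}\}$ relative to the center of $Q$. Here $S$ is the smallest interval containing $N(Q)\cup T_u$, and $\beta=2^{-|u|/2}$.

Every window is an interval with at least two elements, and contains the rows and columns of its rectangle. We claim that
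$$\|U_{\mathcal R}\|_\infty\le C\beta\rho_S=Ca_{\mathcal R}/\sqrt n,\qquad a_{\mathcal R}:=\beta\big(\sqrt{|S|}+\xi_S\big).\tag{11}$$
For near rectangles this follows from Lemmas 11 and 12 and (10). For far rectangles with $\rho_S\le1$ it follows from Lemmas 10 and 12 and (9). If $\rho_S>1$ and $u<0$, use the bound $\|Y\|_\infty\le2$ from the proof of Lemma 12. If $\rho_S>1$ and $u\ge0$, use (2) and the bound on $\|H_S\|_\infty$ in (9).

*Step 2: counting windows.* For $i\ne i'$,
$$\sum_{\mathcal R:\ i,i'\in S}\beta\le C\omega_{ii'} .\tag{12}$$
To see this, let $x=|x_i-x_{i'}|$. At each level a bounded number of near rectangles have $i$ in their window, and this window can contain $i'$ only if $x\le3d_l$. They contribute at most $Cx^{-1}1_{x\le3/2}$. For each $u$, at most $C(|u|\log2+C-x)_+$ far windows contain both indices. They contribute at most $Ce^{-x/2}$ in total. This proves (12).

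*Step 3: summation.* For unit vectors $y,y'$, (11) gives
$$|\langle y,U^\circ y'\rangle|\le\frac C{\sqrt n}\sum_{\mathcal R=T\times Q}a_{\mathcal R}\|y_T\|\,\|y'_Q\| .$$

Consider first the rectangles with $S\not\subset F$. They are disjoint, so by the Cauchy–Schwarz inequality their part of the sum is at most $(\sum a_{\mathcal R}^2)^{1/2}$. Each of their windows contains $k_0$ or $k$. By (12),
$$\mathbb E\sum a_{\mathcal R}^2\le C\sum\beta^2(|S|-1)\le C\sum_{j\in\{k_0,k\}}\ \sum_{i\ne j}\ \sum_{\mathcal R:\,i,j\in S}\beta^2\le C(v_{k_0}+v_k).$$

For the rectangles with $S\subset F$, use $2\|y_T\|\|y'_Q\|\le\|y_S\|^2+\|y'_S\|^2$. Their part of the sum is at most
$$\max_{j\in F}\sum_{\mathcal R:\,j\in S\subset F}\beta\sqrt{|S|}\ +\ \max_{j\in F}\sum_{\mathcal R:\,j\in S\subset F}\beta\,\xi_S .\tag{13}$$
A window containing $j$ contains $j-1$ or $j+1$. By (12), the second sum has $\psi_2$ norm at most $C\sqrt{\gamma_j}$. By (5), its maximum has mean square at most $C\mathbf V_F$.

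A window containing $j$ with $2^a\le|S|<2^{a+1}$ contains one of $j\pm2^{a-1}$. Since $\sinh$ is superadditive, $\omega_{ii'}\le\sqrt{\gamma_{(1)}}/|i-i'|$ for $i,i'\in F$. By (12), the first sum in (13) is at most
$$C\sqrt{\gamma_{(1)}}\sum_{a\ge1}2^{-a/2}\le C\sqrt{\mathbf V_F}.$$
Altogether $\mathbb E\|U^\circ\|_\infty^21_{\mathcal G\cap\mathcal A}\le C\mathbf V_F/n$. ∎

**Proof of Corollaries 5 and 6:** Set $\beta=0$ in the polynomial case. In both cases $x_j-x_{j+1}\asymp j^{\beta-1}$. So $\gamma_j\asymp j^{2-2\beta}$, and $\omega_{ij}\le Cj^{1-\beta}/|i-j|$ for $i\le2j$. For $i>2j$ we have $\omega_{ij}^2\le C\lambda_i/\lambda_j$, and these terms add up to $O(j^{1-\beta})$. Hence $\mathbf V_F\asymp k^{2-2\beta}\log k$, which gives Corollary 5.

In Corollary 6 the first supremum equals $\Delta_F^2$, by convexity. The second is at most $4\|U^\circ\|_\infty^2$, because $1-U_{jj}\le(1-U_{jj}^2)^{1/2}\le\|U^\circ\|_\infty$. ∎

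**Proof of Proposition 2:** For the first term of $\mathbf V_F$ we use an invariance argument in the manner of Wahl (2022). Fix $j\in F$ and $d\geq k$, and rotate $\varphi_1,\dots,\varphi_d$ by a Haar distributed element of $SO(d)$. Write $\tilde\pi_j=\tilde\varphi\otimes\tilde\varphi$ and $a_i=\langle\tilde\varphi,\varphi_i\rangle$. The Bayes risk is $\mathcal B=\mathbb E(1-a_j^2)$.

Let $i\le d$, $i\ne j$. The score of a rotation in the plane $(\varphi_j,\varphi_i)$ is
$$s_i=(\lambda_i^{-1}-\lambda_j^{-1})\sum_{a\le n}\langle X_a,\varphi_i\rangle\langle X_a,\varphi_j\rangle,\qquad\mathbb Es_i^2=n/\omega_{ij}^2 .$$
Such a rotation preserves the prior. Differentiating $\mathbb E(a_ia_j)$ along it gives $\mathbb E(a_j^2-a_i^2)=\mathbb E(a_ia_js_i)$. Hence $(1-2\mathcal B)_+^2\,\omega_{ij}^2\le n\,\mathbb Ea_i^2$. Sum over $i$, use $\sum_{i\neq j}\mathbb Ea_i^2\le\mathcal B$, and let $d$ increase to the dimension of the space. The maximal risk is at least $\frac14\min(1,v_j/n)$.

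For the second term we may assume $r\ge8$, since $\gamma_j\le v_j$. Pair each of the $r$ indices with the largest $\gamma_j$ with a neighbor attaining $\gamma_j$. We can extract $r'\ge r/4$ disjoint pairs. Form $r'$ alternatives, each rotating one pair by an angle $t$.

These alternatives and the original basis are at mutual distance at least $\sin t$ for our loss. Their Kullback divergences from the original law are at most $n\sin^2t/(2\gamma_{(r)})$. Choose $\sin^2t=\min\{1/2,\ \gamma_{(r)}\log r'/(5n)\}$, so that the divergences are at most $(\log r')/10$. Fano's method (Tsybakov (2009), Theorem 2.5) bounds the maximal risk from below by $c\sin^2t$. ∎

### 4.2 Derivation of the results of Section 3.2

The function $f_\kappa$ solves a finite-dimensional extremal problem. For a real symmetric matrix $W$ put
$$\mathcal Q(W)=4\sum_{a<a'}W_{aa'}^2+\frac4{2+\kappa}\sum_aW_{aa}^2 .$$

**Lemma 13** *Let $D$ be diagonal, with entries increasing by steps of at least $1$. Let $\mathcal Q(W)\le t$, where $0<t<\tau_*$.*

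*(i) The eigenvalues of $D+W$ are at least $1-\sqrt{t/\tau_*}$ apart. The matrix $\Psi$ of its eigenvectors, in increasing order, satisfies $\|\Psi_{J^c,J}\|_\infty\le f_\kappa(t)$ for every $J$.*

*(ii) If a step of $D$ equals $1$, equality is attained for a singleton $J$ by a matrix $W(t)$ supported on the two corresponding indices. Moreover $W(t)/\sqrt t$ extends continuously to $[0,\tau_*)$.*

**Proof:** Write $W=G+\operatorname{diag}(y)$ with $y_a=\kappa W_{aa}/(2+\kappa)$. Put $s_1=\sqrt2\|G\|_2$ and $s_2=\sqrt2\|y\|$. Then $\mathcal Q(W)=s_1^2+2s_2^2/\kappa$, the last term being absent if $\kappa=0$. Let $s=\sqrt{2t/(2-\kappa t)}<1$. The Cauchy–Schwarz inequality gives
$$s_1+s_2\le\sqrt{t/\tau_*},\qquad s_1+ss_2\le\sqrt{t(1+\kappa s^2/2)}=s .$$
The entries of $D'=D+\operatorname{diag}(y)$ increase by steps of at least $1-s_2$. By the Hoffman–Wielandt inequality, the eigenvalues of $D'+uG$ are at least $1-s_2-s_1$ apart for $0\le u\le1$.

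Let $\tilde P$ be the spectral projector of $D'+uG$ indexed by $J$. Let $\theta$ be its largest principal angle with the coordinate projector, and put $\Gamma=2\tilde P-I$. Then
$$D'\Gamma-\Gamma D'=u(\Gamma G-G\Gamma).$$
So the off-diagonal part of $\Gamma$ has Hilbert–Schmidt norm at most $2\|G\|_2/(1-s_2)$. Each of the blocks $\Gamma_{J^c,J}$ and $\Gamma_{J,J^c}$ has norm at least $\sin2\theta$. Hence $\sin2\theta\le s_1/(1-s_2)\le s$. Since $\theta$ is continuous in $u$ and vanishes at $u=0$, we get $\theta\le\frac12\arcsin s$. This proves (i).

For (ii), let $\theta=\frac12\arcsin s$ and take
$$y=\frac{\kappa t}4(1,-1),\qquad G=\frac t{2s}\begin{pmatrix}\sin2\theta&\cos2\theta\\ \cos2\theta&-\sin2\theta\end{pmatrix}.$$
Then $\mathcal Q(W)=t$. The traceless part of the $2\times2$ block of $D+W$ is a positive multiple of $\begin{pmatrix}-\cos2\theta&\sin2\theta\\ \sin2\theta&\cos2\theta\end{pmatrix}$, whose eigenvectors are turned by $\theta$. ∎

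**Proof of Theorem 7:** Put $\varepsilon=\sqrt{\tau_n}$. This sequence is bounded, and $k/\sqrt n=o(\varepsilon)$. As in Corollary 5, (4) gives $\gamma_j\asymp v_j\asymp j^2$. In particular $(k+\max_{j\le k}v_j)/n\to0$, so Lemmas 10 to 12 apply.

Fix $\delta\in(0,1)$ and let $F=\{j:\delta k<j\le k\}$. Then
$$0\le\Delta_{\{1,\dots,k\}}-\Delta_F\le\Delta_{\{j\le\delta k\}} .$$
By Theorem 3, the last term has mean square at most $C\delta^2\varepsilon^2$ for large $n$. It therefore suffices to treat $F$.

Let $m$ be a large fixed integer, and define $L$ by $m/k\le d_L<8m/k$. From now on constants may depend on $\delta$, $\tau$ and the law of $X$, but not on $m$. Statements about the sample hold with probability tending to one as $n\to\infty$.

*Step 1: $U^\circ$ is nearly a band matrix.* By a union bound, $\mathcal G$ holds and $\xi_{S_l}\le C\sqrt{\log k}$ for all centers and all $l\le L$. For large $m$ these levels are active and quiet, so (11) holds for them. Also $|S_l|\le Ckd_l$.

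The windows of one level have bounded overlap. So the near rectangles of levels $l\le L$ add up to a matrix of norm at most
$$C\sum_{l\le L}\frac{\sqrt{kd_l}+\sqrt{\log k}}{d_l\sqrt n}\le\frac{C\varepsilon}m .$$
There are $O(1)$ cells of level $0$, and $\sum_i\min(1,\lambda_i/\lambda_j)\le Ck$ for $j\in F$. Hence $\mathbb E\sum a_{\mathcal R}^2\le Ck$ over the far rectangles, which contribute $o(\varepsilon)$. We draw two conclusions.

(a) $U^\circ$ is within $C\varepsilon/m$ of a matrix that vanishes for $|i-j|>Cm$.

(b) For every center and every $i\in I_L\cap F$, the part of $\hat\varphi_i$ outside $S_L$ has norm at most $C\varepsilon/m$.

*Step 2: local eigenvectors.* For a center $j$, let $S=S_L$ and
$$D_j=\frac jp(\Lambda_S^{-1}-I),\qquad W_j=\frac jp(I-H_S^\top H_S).$$
By (4), the entries of $D_j$ increase by steps $1+o(1)$, uniformly in $j\in F$. By Lemma 9, $\|W_j\|_\infty\le C\varepsilon$. Up to a multiple of the identity, $\frac jpM_S(z)$ equals $D_j+W_j-\frac jp\tilde E(z)$, where
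$$\tilde E=H_S^\top(R_S-I)H_S-(g_S-1)I .$$
By Lemma 11, $\frac1n\|R_S(z_S)-I\|_2^2=\sigma_S-1=o(1)$. The identity
$$R_S(z)-R_S(z_S)=(z_S-z)R_S(z)\big(R_S(z_S)-I\big)+(z_S-z)R_S(z)$$
and (8) extend this bound to $|z-z_S|\le2r_L$. For $|z-z_S|\le r_L$, Lemma 9 then gives
$$\frac jp\|\tilde E(z)\|_\infty\le Ck\Big(o(1)\sqrt{\frac{\log k}n}+\frac{\log k}{nd_L}\Big)\le\frac{C\varepsilon}m .$$

Let $(\psi_i)_{i\in S}$ be the eigenvectors of $D_j+W_j$ in increasing order, viewed as elements of the span of $(\varphi_i)_{i\in S}$. Suppose that the eigenvalues of $D_j+W_j$ are at least $c_2$ apart. We claim that, with suitable signs and with $C$ depending on $c_2$,
$$\|\hat\varphi_i-\psi_i\|\le C\varepsilon/m\qquad(i\in I_L\cap F).\tag{14}$$

Let $i$ be the $q$-th element of $S$. By Lemma 12, $|\hat\lambda_i-z_S|\le r_L/2$. By Lemma 1, the $q$-th smallest eigenvalue of $M_S(\hat\lambda_i)$ is zero, with eigenvector $y=\Lambda_S^{1/2}U_{S,\{i\}}$. This vector is nonzero by (b). By the Davis–Kahan inequality, it makes an angle $O(\varepsilon/m)$ with $\psi_i$ and $O(\varepsilon)$ with the $i$-th axis.

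Multiplying $y$ by $\lambda_i^{1/2}\Lambda_S^{-1/2}$ fixes its $i$-th coordinate and multiplies the others by $1+O(m/k)$. This turns it by $o(\varepsilon)$. Together with (b), we obtain (14).

*Step 3: the possible values of $W_j$.* For an interval $S'$ of fixed length $N$, put
$$\overline W_{S'}=\sqrt{\frac n{8\log k}}\,\big(I-H_{S'}^\top H_{S'}\big),$$
so that $W_j=\varepsilon(j/k)\overline W_S$. The variables $\eta_a\eta_{a'}$ ($a<a'$) and $\eta_a^2-1$ are uncorrelated, have variances $1$ and $2+\kappa$, and have exponential moments.

By the moderate deviation principle (Dembo and Zeitouni (1998), Theorem 3.7.1), $\overline W_{S'}$ satisfies a large deviation principle with speed $\log k$ and rate function $\mathcal Q$. Disjoint intervals give independent matrices. For every $\delta'>0$ we deduce:

(c) $\mathcal Q(\overline W_{S'})\le1+\delta'$ for all intervals $S'$ of length $N$ that meet $F$.

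(d) Given $W^*$ with $\mathcal Q(W^*)<1$, some $S'\subset((1-\delta')k,k]$ satisfies $\|\overline W_{S'}-W^*\|_\infty<\delta'$.

We take $N$ so large that each $S_L$ lies in the interval of length $N$ around its center.

*Step 4: upper bound for $\tau<\tau_*$.* Let $t=(1+2\delta')\tau_n$ with $\delta'$ small. By (c), Lemma 13(i) applies to every $D_j+W_j$, after division by the smallest step of $D_j$. In particular (14) holds for all centers.

Let $J\subset F$, and let $B$ be $U_{J^c,J}$ completed by zeros. Apply (a) with a large integer $m_1$ in place of $m$. It gives a matrix $B_1$ of bandwidth $Cm_1$ with $\|B-B_1\|_\infty\le C\varepsilon/m_1$.

Put $q=m_1^3$, and let $\mathcal M$ be the largest norm of a submatrix of $B_1$ made of at most $q$ consecutive columns. Average the block diagonal parts of $B_1^\top B_1$ over the $q$ partitions of $\mathbb Z$ into intervals of length $q$. The average has norm at most $\mathcal M^2$. It differs from $B_1^\top B_1$ on $O(m_1)$ diagonals, by entries of size $O(\mathcal M^2m_1/q)$. Hence
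$$\|B_1\|_\infty^2\le(1+C/m_1)\mathcal M^2 .$$

Take $m=m_1^4$. Any $q$ consecutive indices of $F$ then lie in the set $I_L$ of one of them. By (14) and Lemma 13(i), the corresponding columns of $B$ form a matrix of norm at most $f_\kappa(t)+C\sqrt q\,\varepsilon/m$. These bounds hold for all $J$ on the same event. Therefore
$$\Delta_F\le f_\kappa\big((1+2\delta')\tau_n\big)+C\varepsilon/m_1 .$$
The function $f_\kappa(t)/\sqrt t$ is continuous and positive on $[0,\tau_*]$. Letting $m_1\to\infty$ and $\delta'\to0$ gives the upper bound.

*Step 5: lower bounds.* Let $\tau<\tau_*$ and $t=(1-\delta'')\tau_n$ with $0<\delta''<1$. Place $W(t)$ on two central indices of an interval of length $N$. The matrices $W(t)/\varepsilon$ converge to some $W^*$ with $\mathcal Q(W^*)=1-\delta''$. By (d), some center $j$ has $\|W_j-W(t)\|_\infty\le C\delta'\varepsilon$, with $W(t)$ supported on $\{j,j+1\}$.

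The eigenvalue gaps of $D_j+W(t)$ are bounded below. Its eigenvector of index $j$ makes with the $j$-th axis an angle whose sine is $f_\kappa(t)+o(\varepsilon)$. The Davis–Kahan inequality and (14) give
$$\|\hat\pi_j-\pi_j\|_\infty\ge f_\kappa\big((1-\delta'')\tau_n\big)-C(\delta'+1/m)\,\varepsilon .$$
Let $m\to\infty$ and $\delta'\to0$, and then $\delta''\to0$. This is the lower bound for $\tau<\tau_*$.

Finally let $\tau>\tau_*$. Choose $w\in(1/2,1)$ with $4w^2\tau_*<\tau$. Then $W^*=\tau^{-1/2}\operatorname{diag}(w,-w)$ has $\mathcal Q(W^*)<1$. By (d), some $W_j$ is within $C\delta'$ of $\operatorname{diag}(w,-w)$, placed on $\{j,j+1\}$. Adding this diagonal matrix to $D_j$ reverses the order of these two entries and keeps all gaps bounded below.

By the Davis–Kahan inequality and (14), $\hat\varphi_j$ is within $C(\delta'+1/m)$ of $\pm\varphi_{j+1}$. Hence $\max_{j\le k}\|\hat\pi_j-\pi_j\|_\infty\to1$. Since this maximum is at most $\Delta_{\{1,\dots,k\}}\le1$, the proof is complete. ∎
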